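# Time-Varying Exposure without Wave Ignorability: Sharp Instrumental Variables Bounds on Dynamic Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a randomized trial with an irreversible treatment and crossovers, Angrist et al. (2025) identify dynamic effects for compliers by assuming wave ignorability, which equates average effects across follow-up waves and complier groups. This paper determines exactly what the trial identifies when that assumption is removed. An explicit backward recursion over outcome histories gives every distribution that immediate compliers can have in the control arm, along with all testable implications of the instrumental variables (IV) model. For bounded outcomes, it yields closed-form sharp bounds on incremental and cumulative effects, as well as their joint identified set. The results hold for any number of waves, with or without monotonicity after the first wave. The cumulative bounds are at most half as wide as those Ferman and Tecchio (2025) obtain from the outcome range, and can reduce to a point whose sign is opposite to that of two-stage least squares. For unbounded outcomes, I derive the identified set when effects drift by a bounded amount across waves. This set is compact even though crossover dates may depend freely on treatment gains.

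## 1 Introduction

Patients in the control arm of a surgical trial often have the operation anyway, some at once and some years later. By the final follow-up, the control arm mixes untreated patients with patients at every stage of recovery. A comparison of arms then reflects the effects of many different lengths of exposure.

Angrist, Ferman, Gao, Hull, Tecchio and Yeh (2025, henceforth AFGHTY) separate these effects using random assignment as the only instrument. Their Theorems 2 and 3 show that two-stage least squares (2SLS) recovers incremental effects under *wave ignorability* and cumulative effects under *strong wave ignorability*. These assumptions require the effect of a given exposure to be stable over calendar time. They also require it to be shared by complier groups that differ in when they cross over. The second requirement can fail when patients with the most to gain cross over first.

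This paper drops both requirements and finds the identified set for the same effects. The difficulty is that patients induced to take treatment immediately cannot be distinguished, in the control arm, from patients induced to take it later. Repeated outcomes help. A patient's outcomes under the two assignments must agree until the earlier of the two treatment dates, and this limits who can be paired with whom across arms.

Theorem 1 solves the resulting pairing problem by a backward recursion. Theorem 2, the main result, uses the solution to give sharp bounds on every incremental and cumulative effect, together with their joint identified set, with no restriction on effect heterogeneity. Theorem 3 restores only the calendar-time requirement, in approximate form, and shows that it bounds all cumulative effects without any bound on outcomes.

The closest earlier work is Ferman and Tecchio (2025). Their Proposition 3.2 extends point identification to trials with later defiers under a homogeneity assumption. Their Proposition 3.3 bounds cumulative effects using reduced forms, treatment rates, and a prior bound on effects. AFGHTY's Appendix B.5 gives a sensitivity analysis that also uses only means. Neither determines the identified set, and to my knowledge it has not been derived before. Vohra and Goldin (2024) give sharp bounds for an ordered treatment with a single outcome, and Angrist, Santos and Tecchio (2025) study point identification of several effects with one instrument. Wang, Chan and Gao (2026) treat time-varying adherence with a hidden Markov model that excludes control-arm crossovers.

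The testable implications below extend those of Balke and Pearl (1997) and Kitagawa (2015) for a binary treatment. Kwon and Roth (2026) and Miranda (2026) give sharp implications for a static multivalued treatment, where outcomes are linked across arms only if treatment is identical. Section 4 shows that the link through pre-treatment histories adds restrictions.

Several ideas are borrowed. Transport and network flow formulations of identification problems follow Galichon and Henry (2011); see also Miranda (2026) and Tan, Blanchet and Syrgkanis (2026). The integral formula in Theorem 1 is a continuous counterpart of the greedy algorithm of Edmonds (1970). Worst-case imputation is due to Manski (1990). The recursion behind Theorem 3 resembles those of Cellini, Ferreira and Rothstein (2010) and Ferman and Tecchio (2025), but is applied within each crossover cohort.

Section 2 recalls the motivating trial, and Section 3 states the results. Section 4 compares them with 2SLS and earlier bounds. Section 5 concludes, and the appendix contains the proofs.

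## 2 Crossovers in the ISCHEMIA Trial

ISCHEMIA compared revascularization with medical therapy and measured quality of life over five years. As reported by AFGHTY, the revascularized share rose from 12% to 29% in the control arm and from 80% to 83% in the invasive arm. The first stage therefore fell from 0.68 to 0.54.

Two features of the trial motivate the analysis. Late treatment occurs in both arms, so assignment may move some patients from one late date to another. Treatment is also strongly related to health: AFGHTY find that always-takers score about ten points below compliers at baseline. If health likewise drives the timing of later crossovers, effects may well differ across crossover dates.

## 3 IV without Wave Ignorability

### 3.1 Conceptual Framework

Outcomes are recorded in waves $w=1,\dots,W$, where $W\ge2$. Let $Z\in\{0,1\}$ be assignment and let $X$ be a vector of baseline covariates, possibly constant. Under assignment $z$, treatment begins in wave $S(z)\in\{1,\dots,W+1\}$, where $W+1$ means not during the trial. Exposure in wave $w$ is $T_w(z)=(w+1-S(z))^+$.

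Potential outcomes $Y_w(t)$, for $0\le t\le w$, are integrable. They take values in $\mathcal Y$, which is either $\mathbb R$ or an interval $[\underline y,\bar y]$ with $\underline y<\bar y$. As in AFGHTY, this notation excludes direct effects of assignment and effects of future treatment on present outcomes.

A participant's *record* under assignment $z$ is
$$O(z)=\big(X,\ S(z),\ Y_1(T_1(z)),\dots,Y_W(T_W(z))\big).$$
The data are $(Z,O(Z))$. I treat $X$, $S$, $T_w$ and $Y=(Y_1,\dots,Y_W)^\top$ as functions on the space $\mathcal O$ of records. The *history* before wave $s$ is $H_s=(X,Y_1,\dots,Y_{s-1})$. Let $P_z$ be the law of the observed record given $Z=z$.

**Assumption 1 (Independence).** $Z$ is independent of $(X,S(0),S(1),\{Y_w(t)\}_{t\le w\le W})$.

AFGHTY state independence one wave at a time. The joint version is formally stronger, but random assignment delivers it in the same way. It implies that $O(z)$ has law $P_z$.

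**Assumption 2 (Monotonicity).** One of the following is maintained, almost surely:

- (a) $S(0)=1$ implies $S(1)=1$;
- (b) $S(1)\le S(0)$;
- (c) $S(1)\in\{1,S(0)\}$.

The versions increase in strength. Version (a) is used by Ferman and Tecchio (2025). Version (b) is AFGHTY's monotonicity assumption, and version (c) adds their "immediate compliers only" (IMCO) condition. Unless stated otherwise, each result holds for all three.

**Assumption 3 (Relevance).** $0<P[Z=1]<1$ and $\pi\equiv P_1(S=1)-P_0(S=1)>0$.

A *model* is a law for $(X,S(0),S(1),\{Y_w(t)\})$ that satisfies the maintained version of Assumption 2 and gives $O(z)$ the law $P_z$. The *identified set* for a parameter is the set of its values over all models.

Let $C=\{S(1)=1<S(0)\}$ be the immediate compliers, and call $D=S(0)-1\in\{1,\dots,W\}$ their *delay*. The targets are the incremental and cumulative effects
$$\lambda_w=E[Y_w(w)-Y_w(w-1)\mid C],\qquad \Lambda_w=E[Y_w(w)-Y_w(0)\mid C].$$

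To restate AFGHTY's assumptions, put $C_s=\{S(1)\le s<S(0)\}$ and consider the condition
$$E[Y_v(t)-Y_v(t-1)\mid C_s]=\lambda_t, \tag{1}$$
for $1\le t\le v\le W$ and $P[C_s]>0$. Wave ignorability imposes (1) for $s=v+1-t$ and identifies $\lambda$. Strong wave ignorability imposes (1) for every $s\le W+1-t$ and gives
$$\Lambda=\Pi^{-1}\rho. \tag{2}$$
Here $\rho=\int Y\,d(P_1-P_0)$ and $\Pi_{wt}=P_1(T_w=t)-P_0(T_w=t)$ for $1\le w,t\le W$. The right side of (2) is the 2SLS estimand.

### 3.2 Characterizing Immediate Compliers

In the treatment arm, the usual argument (Imbens and Rubin, 1997) shows that the records of immediate compliers have law
$$\mu=\pi^{-1}(P_1-P_0)\big|_{\{S=1\}}.$$
Their law in the control arm is generally not identified. The following recursion describes all the possibilities.

For a measure $N$ on records and an event $G$, let $N[G]_s$ be the measure $B\mapsto N(G,\,H_s\in B)$ on histories. The minimum $\wedge$ of measures is obtained by taking the pointwise minimum of their densities. Total mass is written $|N|$.

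Fix a Borel set $A\subseteq\mathcal O$. For $2\le s\le W+1$, define
$$\begin{aligned}
a_s&=P_1[S=s]_s, & a_s'&=P_1[S>s]_s,\\
b_s&=P_0[A,\,S=s]_s, & b_s'&=P_0[A,\,S>s]_s,\\
e_s&=(P_0\wedge P_1)[A,\,S=s]_s.
\end{aligned}$$
Start from $m_{W+1}=e_{W+1}$. For $s=W,\dots,2$, let $m_s'$ be $m_{s+1}$ with $Y_s$ integrated out, and set
$$m_s=\begin{cases}
(a_s+a_s')\wedge(b_s+b_s')\wedge(a_s+b_s+m_s')\wedge(a_s'+b_s'+e_s)&\text{under (a)},\\
(a_s+m_s')\wedge(b_s'+e_s)&\text{under (b)},\\
e_s+m_s'&\text{under (c)}.
\end{cases}\tag{3}$$
Finally, for $P_0$-integrable Borel functions $h$, put
$$\ell(A)=\frac{P_0(A,\,S>1)-|m_2|}{\pi},\qquad
L(h)=\int_{-\infty}^{\infty}\big(\ell(\{h>u\})-\mathbf 1[u<0]\big)\,du,\qquad U(h)=-L(-h).$$
These quantities depend on $A$ and $h$ only within $\{S>1\}$.

**Theorem 1 (Dynamic Complier Distributions).** *Let $P_0$ and $P_1$ have integrable outcomes and $\pi>0$.*

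*i. A model exists if and only if $X$ has the same law in both arms, $\mu\ge0$, and $\ell(\mathcal O)=1$. Under version (b), these conditions are equivalent to*
$$(P_1-P_0)^+(S=s,\ H_s\in B)\ \le\ (P_0-P_1)(S>s,\ H_s\in B)\tag{4}$$
*for all $s=1,\dots,W+1$ and all Borel $B$, where $(\cdot)^+$ is the positive part of a signed measure.*

*If a model exists, then the following also hold.*

*ii. The identified set $\mathcal N$ for the law of $O(0)$ given $C$ consists of the probability measures $\nu$ with $\nu(A)\ge\ell(A)$ for every Borel $A$.*

*iii. For every $P_0$-integrable $h$, the identified set for $E[h(O(0))\mid C]$ is $[L(h),U(h)]$.*

*iv. Let $f_1,\dots,f_W$ be $\mu$-integrable and let $g$ be $P_0$-integrable. The maximum of $E[f_D(O(1))+g(O(0))\mid C]$ over all models is*
$$V(f,g)=\inf_{\alpha}\left\{\int\max_d\big(f_d-\alpha_d(X)\big)\,d\mu+U\big(g+\alpha_{S-1}(X)\big)\right\},\tag{5}$$
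*where $\alpha_1,\dots,\alpha_W$ range over bounded Borel functions. Any finite vector of such expectations has a compact convex identified set.*

*Proof.* See Appendix A.2. ∎

The number $|m_2|$ is the largest mass of control records in $A$ that can belong to participants with $S(1)>1$. What remains of $A\cap\{S>1\}$ must belong to immediate compliers. Part (iii) shows that a single model attains this lower bound on almost every level set of $h$ at once, so no optimization is needed to compute $L$ and $U$.

Without covariates, (5) is a convex minimization over $W$ numbers. If $f_d=f$ for every $d$, part (iii) gives the closed form $V(f,g)=\int f\,d\mu+U(g)$.

### 3.3 Identification of Dynamic Causal Effects

For $t<w$, let $\bar Y_{wt}$ equal $Y_w$ on records with $T_w=t$ and $\bar y$ on all other records. Define $\underline Y_{wt}$ in the same way using $\underline y$. To describe crossover cohorts, put
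$$q_d=P[D=d\mid C],\qquad \xi_{dwt}=E\big[Y_w(t)\,\mathbf 1[D=d]\ \big|\ C\big].$$
Both $\lambda$ and $\Lambda$ are linear functions of $\xi$.

**Theorem 2 (Dynamic Effects without Wave Ignorability).** *Suppose Assumptions 1–3 hold and $\mathcal Y=[\underline y,\bar y]$.*

*i. For $0\le t<w$, the identified set for $E[Y_w(w)-Y_w(t)\mid C]$ is*
$$\left[\int Y_w\,d\mu-U(\bar Y_{wt}),\ \ \int Y_w\,d\mu-L(\underline Y_{wt})\right].\tag{6}$$
*Taking $t=w-1$ gives $\lambda_w$, and taking $t=0$ gives $\Lambda_w$.*

*ii. $\Lambda_w$ is point identified if and only if $\ell(\{S>w\})=1$ and $L(Y_w)=U(Y_w)$.*

*iii. The identified set $\Xi$ for $(q,\xi)$ is compact and convex. The maximum of $\sum_d c_dq_d+\sum_{d,w,t}c_{dwt}\xi_{dwt}$ over $\Xi$ is $V(f,g)$, where $f_d=\sum_w c_{dww}Y_w$ and, on $\{S=d+1\}$,*
$$g=c_d+\sum_w\sum_{t<w}\max\big\{c_{dwt}\underline Y_{wt},\ c_{dwt}\bar Y_{wt}\big\}.$$

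*Proof.* See Appendix A.3. ∎

A compact convex set is determined by the maxima of linear functions over it, so part (iii) describes $\Xi$ completely. For linear combinations of $\lambda$ and $\Lambda$, the function $f_d$ does not depend on $d$. The joint identified set for the two effect paths is therefore also available in closed form.

Any further assumption about $(q,\xi)$ can be imposed by intersecting it with $\Xi$, and the result is again sharp. For instance, the sensitivity parameter in AFGHTY's Appendix B.5 is $\gamma=\rho-\Pi\Lambda$. If $\Theta$ is the identified set for $\Lambda$ from Theorem 2, then assuming $\gamma\in\Gamma$ gives the identified set
$$\Theta\cap\{\Pi^{-1}(\rho-\gamma):\gamma\in\Gamma\}.$$
Strong wave ignorability implies $\gamma=0$. This leaves the 2SLS estimand when it belongs to $\Theta$, and otherwise the assumption is refuted.

Under IMCO, $C_s=C\cap\{D\ge s\}$, so (1) is itself a restriction on $(q,\xi)$. Either form of wave ignorability is then consistent with the data exactly when some point of $\Xi$ satisfies it.

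### 3.4 Dynamic Effects under Bounded Drift

The bounds in Theorem 2 rely on the outcome range, because untreated outcomes are never seen after a crossover. Stability over calendar time can take the place of that range. For $q_d>0$, write
$$\tau^d_v(t)=E[Y_v(t)-Y_v(0)\mid C,\,D=d].$$

**Assumption 4 (Bounded Drift).** For a known $\varepsilon\ge0$, $|\tau^d_{v+1}(t)-\tau^d_v(t)|\le\varepsilon$ whenever $q_d>0$, $1\le t\le W-d$ and $t\le v<W$.

This assumption compares each cohort only with itself. It allows any dependence of the crossover date on treatment gains, and it says nothing about participants outside $C$.

Let $F_d$ be the $W\times W$ matrix defined by
$$(F_dy)_w=y_w+y_{w-d}+y_{w-2d}+\cdots,$$
where the sum runs over positive indices.

**Theorem 3 (Cumulative Effects under Bounded Drift).** *Suppose Assumptions 1–4 hold and $\mathcal Y=\mathbb R$.*

*i. The identified set for $\Lambda$ is compact and convex. The maximum of $c^\top\Lambda$ over it is $V(f,g)$, where $f_d=c^\top F_dY$ and, on $\{S=d+1\}$,*
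$$g=-c^\top F_dY+\varepsilon d\sum_{v>d}\big|(F_d^\top c)_v\big|.$$

*ii. The set is unchanged if, for every participant and every $t$, the individual effect $Y_v(t)-Y_v(0)$ must change by at most $\varepsilon$ per wave. Neither this restriction nor Assumption 4 adds a testable implication to Theorem 1(i).*

*iii. Suppose also that IMCO holds, $\varepsilon=0$, and $X$ is constant. Then $c^\top\Lambda$ is point identified if and only if $c^\top(F_d-F_{d'})Y$ is $\mu$-almost surely constant for all $d,d'$ with $q_dq_{d'}>0$.*

*Proof.* See Appendix A.4. ∎

To see why the set is bounded, take $\varepsilon=0$. In cohort $d$, the wave-$w$ contrast between arms is the effect of $w$ periods of exposure minus the effect of $(w-d)^+$ periods. Summing these contrasts over waves $w,w-d,\dots$ recovers the cumulative effect. The only remaining unknown is which records belong to which cohort, and Theorem 1 describes that uncertainty exactly. With two waves and IMCO, the calculation reduces to trimming as in Lee (2009).

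Part (iii) gives point identification when all compliers share one delay, as in a wait-list design. With several delays, it shows that calendar-time stability alone identifies the whole path only in degenerate cases. If outcomes are bounded as well, Assumption 4 is a set of linear inequalities in $(q,\xi)$ and can be intersected with $\Xi$.

## 4 Comparisons with 2SLS and Earlier Bounds

Let $\kappa_w=P_0(1<S\le w)+P_1(1<S\le w)$. When effects are limited only by the outcome range, the homogeneity-free interval for $\Lambda_w$ in Ferman and Tecchio (2025, equations 14–15) has width $2(\bar y-\underline y)\kappa_w/\pi$.

**Proposition 1.**

*i. The identified set for $\Lambda_w$ in Theorem 2 has width at most $(\bar y-\underline y)\kappa_w/\pi$. Under IMCO its width is $(\bar y-\underline y)(1-\pi_w/\pi)$, where $\pi_w=P_1(S\le w)-P_0(S\le w)$.*

*ii. Under IMCO, strong wave ignorability implies Assumption 4 with $\varepsilon=0$.*

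*Proof.* See Appendix A.5. ∎

The next two examples show that the gain in part (i) can be much larger than a factor of two, and that the converse of part (ii) fails. Both have two waves and no covariates. Records are written $(S;Y_1,Y_2)$.

### 4.1 Point Identification from Outcome Histories

Let $\mathcal Y=[0,1]$ and maintain version (a) or (b) of Assumption 2. The treatment arm is split equally between $(1;1,1)$ and $(2;1,0)$. The control arm is split equally between $(3;0,0)$ and $(3;1,1)$. Pairing the records in the order listed gives a model, with $\pi=1/2$.

For $A=\{(3;0,0)\}$, the measures $a_2$ and $b_2'$ sit on different values of $Y_1$, and the other inputs to (3) vanish. Hence $m_2=0$ and $\ell(A)=1$. The conclusions about $\Lambda_2$ compare as follows.

| Method | Value or bounds |
|---|---|
| 2SLS estimand (2) | $-1$ |
| Ferman and Tecchio (2025) | $[-1,1]$ |
| Theorem 2 | $\{1\}$ |

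The cumulative effect is point identified with no homogeneity assumption, and 2SLS has the wrong sign. Without $Y_1$, either control record could belong to the immediate compliers, and the bounds would be $[0,1]$.

Now replace the control record $(3;1,1)$ by $(2;1,1)$. Each wave separately is still consistent with a monotone IV model: pair the records in the listed order for wave 1 and in the opposite order for wave 2. But (4) fails at $s=2$ and $B=\{1\}$, where it reads $1/2\le0$. Theorem 1(i) thus refutes distributions that pass every wave-by-wave test.

### 4.2 Selection on Gains with Stable Effects

Let $\mathcal Y=\mathbb R$ and let everyone be an immediate complier. In the treatment arm, $Y_1$ is uniform on $[-1,1]$ and $Y_2=0$. The control arm is split equally between $(2;-4,1)$ and $(3;4,1)$, so the sicker patients cross over. Then $\rho=(0,-1)^\top$, and the 2SLS estimand for $\Lambda_2$ is $-1$.

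Under Assumption 4 with $\varepsilon=0$,
$$\Lambda_2=-1+E\big[(Y_1(1)+4)\,\mathbf 1[D=1]\big].$$
The event $\{D=1\}$ can be any half of the treatment arm, so the identified set is $[3/4,\,5/4]$. Positive drift extends each end by $\varepsilon/2$. The effect is therefore known to be positive whenever $\varepsilon<3/2$, although 2SLS is negative. By Proposition 1(ii), these data also refute strong wave ignorability.

## 5 Summary and Conclusions

This paper gives the exact identified set for the dynamic effects studied by AFGHTY once wave ignorability is removed. It also separates the two requirements in that assumption. With unrestricted outcome range, calendar-time stability is untestable and bounds all cumulative effects. Adding equality of effects across complier groups delivers a point, but the data can refute it.

Sharp bounds need not be narrow. Ignoring changes in the sample across waves, the ISCHEMIA first stages and Proposition 1(i) imply a five-year interval under IMCO that is about 21 points wide on a 100-point scale. The 2SLS estimate is about four points. Conclusions at that horizon therefore depend on restrictions on effects, and Theorems 2 and 3 allow these to be imposed one at a time.

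The results concern population identification with complete follow-up. I have not analyzed the patient-level data, and I do not address sampling inference, attrition, or death.

## Appendix A: Proofs

Three published results are used.

- **Kantorovich duality** (Villani, 2003, Theorem 1.3). Let $N_1,N_0$ be finite measures of equal mass on Polish spaces, and let $K$ be a lower semicontinuous cost with values in $[0,\infty]$. The minimum of $\int K$ over couplings is attained. It equals the supremum of $\int\psi\,dN_0-\int\phi\,dN_1$ over bounded continuous functions with $\psi(y)-\phi(x)\le K(x,y)$ for all $x,y$.
- **Refinement of topologies** (Kechris, 1995, Theorem 13.11). A real Borel function on a Polish space is continuous for some finer Polish topology with the same Borel sets.
- **Minimax** (a special case of Sion, 1958). Let a real function be affine and continuous in each of two arguments. Suppose the arguments range over convex subsets of topological vector spaces, the first of which is compact. Then the supremum over the first argument and the infimum over the second can be interchanged.

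### A.1 Pairing Records across Arms

For a pair of records $(o^1,o^0)$, write $s^z=S(o^z)$ and $y^z=Y(o^z)$. Let $\mathcal R$ be the set of pairs whose dates obey the maintained version of Assumption 2 and for which either

- $o^1=o^0$, or
- $s^1\ne s^0$ and $H_s(o^1)=H_s(o^0)$ at $s=\min(s^1,s^0)$.

The set $\mathcal R$ is closed. Put $Q_z=P_z|_{\{S>1\}}$, so that $|Q_0|-|Q_1|=\pi$.

For $s\ge2$, an *$(s,A)$-matching* is a nonnegative measure on $\mathcal R\cap\{s^1\ge s,\,s^0\ge s\}$ whose first marginal is at most $P_1$ and whose second marginal is at most $P_0|_A$. The two records in such a pair share $H_s$. A *complete matching* is a $(2,\mathcal O)$-matching with first marginal $Q_1$.

Two operations recur. A measure with $H_s$-marginal $n$ can be *thinned* to any marginal $x\le n$ by multiplying it by $(dx/dn)(H_s)$. Two measures with the same $H_s$-marginal can be *joined* by making them conditionally independent given $H_s$.

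**Lemma A1.**

*i. A law on pairs is the law of $(O(1),O(0))$ in some model if and only if it is concentrated on $\mathcal R$ and has marginals $P_1,P_0$. Potential outcomes that appear in neither record can be set to any integrable $\mathcal Y$-valued functions of the pair.*

*ii. A model exists if and only if $X$ has the same law in both arms, $\mu\ge0$, and a complete matching exists. In that case, $\nu\in\mathcal N$ if and only if $Q_0-\pi\nu$ is the second marginal of a complete matching. The possible laws of $(O(1),O(0))$ given $C$ are exactly the couplings of $\mu$ with some $\nu\in\mathcal N$ under which the records share $X$.*

*Proof.* (i) We have $T_w(1)=T_w(0)$ exactly when $S(1)=S(0)$ or $w<\min(S(1),S(0))$. Thus $\mathcal R$ requires monotonicity, a common $X$, and agreement of the two outcomes whenever they refer to the same potential outcome. These conditions are necessary. Given them, the recorded potential outcomes can be read from the pair without conflict, and the others are unconstrained.

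(ii) Every version of Assumption 2 divides the population into three groups: $\{S(1)=S(0)=1\}$, $C$, and $\{S(1)>1,\,S(0)>1\}$. The first group has identical records, distributed as $P_0|_{\{S=1\}}$. Hence $P[C]=\pi$ and $O(1)$ has law $\mu$ given $C$. The third group forms a complete matching with second marginal $Q_0-\pi\nu$, where $\nu$ is the law of $O(0)$ given $C$.

Conversely, write the second marginal of a complete matching as $Q_0-\pi\nu$. Then $\nu$ is a probability measure on $\{S>1\}$. Matched records share $X$, so $\pi\nu$ has the same $X$-marginal as $Q_0-Q_1$. Because $X$ has the same law in both arms, this is also the $X$-marginal of $\pi\mu$. So $\mu$ and $\nu$ can be joined over $H_1=X$.

Take any coupling of $\mu$ and $\nu$ that preserves $X$, and multiply it by $\pi$. Add the complete matching and the diagonal copy of $P_0|_{\{S=1\}}$. The result satisfies (i). ∎

**Lemma A2.** *Every $(s,A)$-matching has $H_s$-marginal at most $m_s$, and some $(s,A)$-matching attains equality.*

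*Proof.* At $s=W+1$, paired records are identical. The largest matching is then the diagonal copy of $(P_0\wedge P_1)|_{A\cap\{S=W+1\}}$, with marginal $e_{W+1}$.

Suppose the claim holds at $s+1$, and drop the subscript $s$. Split an $(s,A)$-matching into four parts, according as
$$s^1=s^0=s,\qquad s^1=s<s^0,\qquad s^0=s<s^1,\qquad s^1,s^0>s.$$
Call their $H_s$-marginals $x_1,\dots,x_4$. The first part pairs identical records, and the fourth is an $(s+1,A)$-matching. Therefore
$$\begin{gathered}
x_1\le e,\qquad x_1+x_2\le a,\qquad x_1+x_3\le b,\\
x_4\le m',\qquad x_3+x_4\le a',\qquad x_2+x_4\le b'.
\end{gathered}\tag{A.1}$$
In addition, $x_3=0$ under (b), and $x_2=x_3=0$ under (c). Adding these inequalities shows that $\sum_i x_i$ is at most each term in the relevant line of (3). Hence $\sum_ix_i\le m$.

Conversely, any nonnegative $x_i$ satisfying these constraints come from a matching. Thin the diagonal copy of $(P_0\wedge P_1)|_{A\cap\{S=s\}}$ to $x_1$, and thin an optimal $(s+1,A)$-matching to $x_4$. The unused parts of $P_1|_{\{S=s\}}$ and $P_0|_{A\cap\{S>s\}}$ have marginals $a-x_1$ and $b'-x_4$. Thin both to $x_2$ and join them. Do the same for $x_3$, using the unused parts of $P_1|_{\{S>s\}}$ and $P_0|_{A\cap\{S=s\}}$. The four parts sum to an $(s,A)$-matching.

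It remains to choose $x_i$ with sum $m$. By definition $e\le a\wedge b$. Also $m'\le a'\wedge b'$, because $m'$ is the marginal of an $(s+1,A)$-matching. Under (c), take $x_1=e$ and $x_4=m'$. Under (b), add $x_2=(a-e)\wedge(b'-m')$. Both choices satisfy (A.1) and sum to $m$. Under (a), take
$$\begin{aligned}
x_2&=a\wedge b', & x_1&=e\wedge(a-x_2)\wedge(b-x_3),\\
x_3&=a'\wedge b, & x_4&=m'\wedge(a'-x_3)\wedge(b'-x_2).
\end{aligned}$$
These satisfy (A.1). In terms of densities, their sum at each history is as follows.

| Case | $\sum_ix_i$ |
|---|---|
| $a\le b'$ and $a'\le b$ | $a+a'$ |
| $a\ge b'$ and $a'\ge b$ | $b+b'$ |
| $a\ge b'$ and $a'\le b$ | $(a'+b'+e)\wedge(a+a')\wedge(b+b')$ |
| $a\le b'$ and $a'\ge b$ | $(a+b+m')\wedge(a+a')\wedge(b+b')$ |

In every case the sum is at least $m$, and hence equal to it. ∎

### A.2 Proof of Theorem 1

**Part (i).** Take $A=\mathcal O$. By Lemma A2, a complete matching exists exactly when $|m_2|=|Q_1|$, that is, when $\ell(\mathcal O)=1$. Lemma A1 gives the first claim.

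Now maintain (b). Lemma A2 implies $m_s\le a_s+a_s'$. Say that wave $s$ is *full* if equality holds, so that $\ell(\mathcal O)=1$ means wave 2 is full. Since $m_s'\le a_s'$, recursion (3) shows that a wave $s\le W$ is full exactly when
$$m_s'=a_s'\qquad\text{and}\qquad a_s-e_s\le b_s'-a_s'.$$
The first condition says that wave $s+1$ is full. The second is (4) at $s$, since $P_1-P_0\wedge P_1=(P_1-P_0)^+$. Wave $W+1$ is full exactly when $a_{W+1}=e_{W+1}$, which is (4) at $W+1$. Thus $\ell(\mathcal O)=1$ is equivalent to (4) for all $s\ge2$.

At $s=1$, inequality (4) implies $P_1(X\in B)\le P_0(X\in B)$ for all $B$, so the two laws of $X$ agree. When they agree, the right side of (4) equals $(P_1-P_0)(S=1,\,X\in B)$. The inequality is then equivalent to $\mu\ge0$.

**Part (iii).** Let $\nu\in\mathcal N$. Restricting its complete matching to $\{o^0\in A\}$ gives a $(2,A)$-matching of mass $Q_0(A)-\pi\nu(A)$. By Lemma A2,
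$$\nu(A)\ge\ell(A).\tag{A.2}$$
The largest mass of a $(2,A)$-matching is nonnegative, is at most $Q_0(A)$, and is at most $|Q_1|$. Together with (A.2), this gives
$$0\le\ell(A)\le Q_0(A)/\pi,\qquad 0\le1-\ell(A)\le Q_0(A^c)/\pi.\tag{A.3}$$
So $L(h)$ is finite for integrable $h$. For any finite measure $N$ and $N$-integrable $h$,
$$\int h\,dN=\int_{-\infty}^\infty\big(N(h>u)-|N|\,\mathbf 1[u<0]\big)\,du.\tag{A.4}$$
Hence (A.2) gives $\int h\,d\nu\ge L(h)$.

To show that $L(h)$ is attained, add an isolated point $*$ to the records with $S>1$, and transport $Q_1+\pi\delta_*$ to $Q_0$. Let the cost be $K(*,o^0)=h(o^0)$. For $o^1\ne*$, let $K(o^1,o^0)$ be zero on $\mathcal R$ and infinite elsewhere. A coupling of finite cost consists of a complete matching and a measure $\pi\nu$ sent from $*$. By Lemma A1, the finite costs are exactly the numbers $\pi\int h\,d\nu$ with $\nu\in\mathcal N$.

Refine the topology of the second space so that $h$ is continuous. Then $K+|h(o^0)|$ is nonnegative and lower semicontinuous. Apply Kantorovich duality to this cost, and subtract $|h|$ from $\psi$. Subtracting a common constant from $\phi$ and $\psi$ leaves the dual value unchanged, so we may take $\phi(*)=0$. It follows that $\min_{\nu\in\mathcal N}\pi\int h\,d\nu$ is attained, and that it is a supremum of numbers
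$$\int\psi\,dQ_0-\int\phi\,dQ_1,$$
where $\phi$ and $\psi$ are integrable, $\psi\le h$, and $\psi(o^0)\le\phi(o^1)$ on $\mathcal R\cap\{s^1,s^0\ge2\}$.

Fix such a pair and a real number $u$. In a $(2,\{h>u\})$-matching, every pair of records has either $\psi(o^0)\le u$ or $\phi(o^1)>u$. Its mass is therefore at most $Q_0(h>u\ge\psi)+Q_1(\phi>u)$. Since $\psi\le h$, Lemma A2 gives
$$\pi\,\ell(\{h>u\})\ge Q_0(\psi>u)-Q_1(\phi>u).$$
Subtract $\pi\mathbf 1[u<0]$ and integrate over $u$. By (A.4) and $|Q_0|-|Q_1|=\pi$,
$$\pi L(h)\ge\int\psi\,dQ_0-\int\phi\,dQ_1.$$
Taking the supremum shows that $\min_{\nu\in\mathcal N}\int h\,d\nu=L(h)$. Applying this to $-h$ gives the maximum $U(h)$. Mixtures of complete matchings are complete, so $\mathcal N$ is convex and all intermediate values occur.

**Part (ii).** Identify $\nu\in\mathcal N$ with the density $p=\pi\,d\nu/dQ_0$, which lies in $[0,1]$. Suppose such densities $p_n$ converge to $p$ in $L^2(Q_0)$. Their complete matchings have marginals bounded by $Q_1$ and $Q_0$, so they are tight. A subsequential weak limit is concentrated on the closed set $\mathcal R\cap\{s^1,s^0\ge2\}$ and has marginals $Q_1$ and $(1-p)Q_0$. Thus $\mathcal N$ is closed in $L^2(Q_0)$. Being bounded and convex, it is also weakly compact.

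Necessity in part (ii) is (A.2). Conversely, let $\nu\ge\ell$ be a probability measure. By (A.3),
$$\nu(A)\le1-\ell(A^c)\le Q_0(A)/\pi,$$
so $\nu$ has a density $p$ in $[0,1]$. For every $h\in L^2(Q_0)$, (A.4) and part (iii) give
$$\int h\,d\nu\ge L(h)=\min_{\tilde\nu\in\mathcal N}\int h\,d\tilde\nu.$$
No continuous linear functional separates $\nu$ from the closed convex set $\mathcal N$, so $\nu\in\mathcal N$.

**Part (iv).** Let $\mathcal K$ be the set of $k=(k_1,\dots,k_W)\in L^2(\mu)^W$ with $k_d\ge0$ and $\sum_dk_d=1$. It is convex and weakly compact. A model determines $\nu\in\mathcal N$ and $k_d=P[D=d\mid C,\,O(1)]$. These satisfy
$$\sum_d\int\alpha_d(X)\,k_d\,d\mu=\int\alpha_{S-1}(X)\,d\nu\quad\text{for all bounded Borel }\alpha.\tag{A.5}$$
Conversely, (A.5) says that $k_d\mu$ and $\nu|_{\{S=d+1\}}$ have the same $X$-marginal for each $d$. Join them over $X$ and sum over $d$. By Lemma A1, the resulting coupling comes from a model.

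The expectation in part (iv) equals
$$\sum_d\int f_dk_d\,d\mu+\int g\,d\nu.\tag{A.6}$$
This is affine in $(k,\nu)$. It is weakly continuous when $f$ and $g$ are bounded. For integrable $f$ and $g$, it is a uniform limit of such functions on $\mathcal K\times\mathcal N$, because all the densities lie in $[0,1]$. The pairs satisfying (A.5) form a weakly compact convex set, so any finite vector of expressions (A.6) has a compact convex range.

Finally, consider
$$J(k,\nu;\alpha)=\sum_d\int\big(f_d-\alpha_d(X)\big)k_d\,d\mu+\int\big(g+\alpha_{S-1}(X)\big)\,d\nu.$$
Its infimum over $\alpha$ is (A.6) when (A.5) holds, and is $-\infty$ otherwise. Give the functions $\alpha$ the supremum norm and apply the minimax theorem. For fixed $\alpha$, the best $k$ selects a maximizer of $f_d-\alpha_d(X)$ at each record, and part (iii) gives the maximum over $\nu$. This is (5). ∎

### A.3 Proof of Theorem 2

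In cohort $d$ and wave $w$, the two records contain $Y_w(w)$ and $Y_w((w-d)^+)$. By Theorem 1(iv), the vector consisting of $q$ and the corresponding coordinates of $\xi$ has a compact convex identified set. By Lemma A1(i), every other coordinate can be chosen freely and separately, subject to
$$\underline y\,q_d\le\xi_{dwt}\le\bar y\,q_d.$$
Hence $\Xi$ is compact and convex.

To maximize a linear function, set each unrecorded $Y_w(t)$ to $\bar y$ if $c_{dwt}\ge0$ and to $\underline y$ otherwise. The objective becomes $E[f_D(O(1))+g(O(0))\mid C]$ for the stated $f$ and $g$. Theorem 1(iv) proves part (iii).

For part (i), every model has $E[Y_w(w)\mid C]=\int Y_w\,d\mu$. Given $\nu$, the mean $E[Y_w(t)\mid C]$ ranges from $\int\underline Y_{wt}\,d\nu$ to $\int\bar Y_{wt}\,d\nu$. Theorem 1(iii) gives the endpoints of (6), and convexity of $\Xi$ gives the values between them.

For part (ii), note that $L(\mathbf 1_A)=\ell(A)$. If $\ell(\{S>w\})<1$, some model leaves $Y_w(0)$ unrecorded for a positive share of $C$, and changing this outcome changes $\Lambda_w$. If $\ell(\{S>w\})=1$, then $\underline Y_{w0}=\bar Y_{w0}=Y_w$ almost surely under every $\nu\in\mathcal N$. The interval (6) then has width $U(Y_w)-L(Y_w)$. ∎

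### A.4 Proof of Theorem 3

**Parts (i) and (ii).** Take a model satisfying Assumption 4 and a cohort with $q_d>0$. Let $\delta^d=E[y^1-y^0\mid C,\,D=d]$, so that
$$\delta^d_w=\tau^d_w(w)-\tau^d_w((w-d)^+).$$
Define $r^d_w=\tau^d_w(w-d)-\tau^d_{w-d}(w-d)$ for $w>d$, and $r^d_w=0$ otherwise. Summing the drift bound over $d$ waves gives
$$|r^d_w|\le\varepsilon d\,\mathbf 1[w>d].\tag{A.7}$$
For $w\le d$ we have $\tau^d_w(w)=\delta^d_w$. For $w>d$ we have $\tau^d_w(w)=\delta^d_w+r^d_w+\tau^d_{w-d}(w-d)$. Iterating and averaging over cohorts yields
$$\Lambda=\sum_dq_d\,F_d(\delta^d+r^d).\tag{A.8}$$

Conversely, take any law of record pairs allowed by Lemma A1 and any vectors $r^d$ satisfying (A.7). I construct potential outcomes that reproduce both records, satisfy the individual drift bound, and give (A.8). There are three kinds of participant.

*Immediate compliers with delay $d$.* Let $\eta=F_d(y^1-y^0+r^d)$, and put $r^d_j=0$ for $j>W$. Set
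$$Y_v(0)=y^1_v-\eta_v,\qquad Y_v(t)=Y_v(0)+\eta_t+\frac{v-t}{d}\,r^d_{t+d}\quad(1\le t\le v).$$
Then $Y_v(v)=y^1_v$. For $v\le d$, we have $\eta_v=y^1_v-y^0_v$, so $Y_v(0)=y^0_v$. For $v>d$,
$$Y_v(v-d)=y^1_v-(\eta_v-\eta_{v-d})+r^d_v=y^0_v.$$
Each effect changes by $|r^d_{t+d}|/d\le\varepsilon$ per wave. Since $Y_v(v)-Y_v(0)=\eta_v$, averaging gives (A.8).

*Participants with equal dates.* Set $Y_v(t)=y^1_v=y^0_v$ for all $t$. All effects are zero.

*Other participants.* Let their dates be $s<s+j$, and let $y^{\mathrm e}$ and $y^{\mathrm l}$ be the outcome paths under the earlier and later date. Define
$$\eta_t=y^{\mathrm e}_{s+t-1}-y^{\mathrm l}_{s+t-1}+\eta_{t-j}\quad\text{for }1\le t\le W+1-s,$$
with $\eta_t=0$ for all other integers $t$. Set $Y_v(t)=y^{\mathrm e}_v-\eta_{v+1-s}+\eta_t$. At $t=(v+1-s)^+$ this equals $y^{\mathrm e}_v$. At $t=(v+1-s-j)^+$ it equals $y^{\mathrm l}_v$, by the recursion when $v\ge s$ and by the shared history when $v<s$. The effect $Y_v(t)-Y_v(0)=\eta_t$ does not depend on $v$.

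All the constructed outcomes are integrable. The construction works for every allowed law of record pairs and every $r$ satisfying (A.7), which proves part (ii).

It also shows that the identified set is the range of (A.8). By Theorem 1(iv), $(q_d,\,q_d\delta^d)_d$ ranges over a compact convex set. The products $q_dr^d_w$ are restricted only by $|q_dr^d_w|\le\varepsilon d\,q_d\mathbf 1[w>d]$. The identified set is thus a linear image of a compact convex set. The maximum of $c^\top F_dr^d$ subject to (A.7) is $\varepsilon d\sum_{v>d}|(F_d^\top c)_v|$. Substituting this into (A.8) and applying Theorem 1(iv) proves part (i).

**Part (iii).** Under IMCO, a complete matching pairs identical records. Hence $\nu=(Q_0-Q_1)/\pi$ and $q$ are identified. With $X$ constant, (A.5) reduces to $\int k_d\,d\mu=q_d$ for each $d$. With $\varepsilon=0$, the parameter $c^\top\Lambda$ equals (A.6).

If $f_d-f_{d'}$ is constant whenever $q_dq_{d'}>0$, then (A.6) is the same for every feasible $k$. Otherwise, take such a pair for which $f_d-f_{d'}$ is not constant. Let $\zeta$ be the indicator that this difference exceeds its $\mu$-mean, centered to have $\mu$-mean zero. Then $\int\zeta\,(f_d-f_{d'})\,d\mu>0$. Starting from $k\equiv q$, add a small multiple of $\zeta$ to $k_d$ and subtract it from $k_{d'}$. This preserves feasibility and changes $c^\top\Lambda$. ∎

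### A.5 Proof of Proposition 1

(i) Every version of Assumption 2 gives
$$\pi E[Y_w(0)\mid C]=E\big[Y_w(0)\mathbf 1[S(0)>1]\big]-E\big[Y_w(0)\mathbf 1[S(1)>1]\big].$$
In the term for arm $z$, the part on $\{S(z)>w\}$ is identified. The rest lies in a known interval of length $(\bar y-\underline y)P_z(1<S\le w)$. Adding the two lengths proves the first claim. Under IMCO, $\nu=(Q_0-Q_1)/\pi$ is unique, so (6) at $t=0$ has width
$$(\bar y-\underline y)\,\nu(S\le w)=(\bar y-\underline y)(1-\pi_w/\pi).$$

(ii) Let $q_d>0$ and $1\le i\le t\le W-d$, and let $v\ge t$. Under IMCO, $C_{d+1}\subseteq C_d$ and $C_d\setminus C_{d+1}=C\cap\{D=d\}$. Since $d+1\le W+1-i$, strong wave ignorability gives
$$E\big[(Y_v(i)-Y_v(i-1))\,\mathbf 1_{C_s}\big]=\lambda_iP[C_s]\quad\text{for }s=d,\ d+1.$$
Subtract the two equations and sum over $i\le t$. This gives $\tau^d_v(t)=\sum_{i\le t}\lambda_i$, which does not depend on $v$. ∎
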